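\documentclass[pra,aps,onecolumn,notitlepage,a4paper]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb,dsfont,enumitem,hyperref}

\def\Tr{\operatorname{Tr}}
\def\>{\rangle}
\def\<{\langle}
\newcommand{\id}{\mathds{1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Dmax}{D_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Reference States for Which Quantum Relative Lorenz Curves Decide Convertibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Relative Lorenz curves decide whether one pair of probability distributions can be processed into another. The same holds for pairs of qubit states, but not for general pairs of quantum states. Here we determine, in all finite dimensions, the initial and final reference states for which it holds. We leave aside one-dimensional systems, and restrict the final reference to its support whenever the initial one is invertible. The possibilities are then exactly the following: both references are maximally mixed; both are pure; or one is a qubit state whose eigenvalue gap does not exceed the imbalance of the most even bipartition of the spectrum of the other. For all other references we construct states whose Lorenz curves are ordered but which are not connected even by a positive trace-preserving map. In particular, for a system with a nondegenerate ground state, Lorenz curves decide all Gibbs-preserving transitions at zero temperature. We also find all invertible references for which two max-relative entropies are enough.
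\end{abstract}

\maketitle

\section{Introduction}

A relative Lorenz curve records how well a probability distribution can be told apart from a reference distribution. Its importance comes from Blackwell's theorem~\cite{Blackwell}: one pair of distributions can be mapped to another by a stochastic matrix exactly when the first curve is nowhere below the second. Uniform references give majorization, and Gibbs references give thermomajorization~\cite{HO}.

Buscemi and Gour~\cite{BG} defined relative Lorenz curves for density matrices. Their main theorem expresses the resulting order through trace norms, through hypothesis testing relative entropies, and through a family of Hilbert $\alpha$-divergences. The existence of a channel, which is the heart of Blackwell's theorem, is absent from this list of equivalent conditions. They were able to add it for Gibbs-preserving transitions within two energy levels, by means of the theorem of Alberti and Uhlmann on qubits~\cite{AU}, and they showed that at nonzero temperature two max-relative entropies then suffice.

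Beyond qubits the channel condition is in general strictly stronger~\cite{HJRW,Jencova,Matsumoto}, even when the two references coincide~\cite{vomEnde}. Criteria that are valid for all pairs~\cite{Shmaya,Buscemi,GJBDM,KS} involve auxiliary systems or matrix-valued test functions in place of a curve, and criteria in terms of R\'enyi divergences, such as those of Ref.~\cite{VTH}, concern many copies or catalysts. The Lorenz order itself continues to be studied~\cite{Gour26}, but we know of few cases in which it has been shown to produce a channel. Dall'Arno, Buscemi, and Scarani~\cite{DBS} extended the Alberti--Uhlmann theorem to real families of qubit states, and allowed qutrit outputs when the span of the inputs contains the identity. At zero temperature, Narasimhachar and Gour~\cite{NG} found two monotones that decide Gibbs-preserving transitions between qubit states and between pure states.

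In this paper we find all pairs of reference states, in all finite dimensions, for which the existence of a channel can be added to the conditions of Buscemi and Gour (Theorem~\ref{thm:main}). Besides ordinary majorization there are three noncommutative families. In the first, both references are pure and both dimensions are arbitrary. In the other two, one system is a qubit, the other has arbitrary dimension, and the references obey an inequality between what we call their spectral imbalances. These last two families together contain the Alberti--Uhlmann theorem, which we do not use. Outside the list we give explicit counterexamples. As applications, we identify the Gibbs states for which Lorenz curves decide all Gibbs-preserving transitions, and the invertible references for which two max-relative entropies decide all transitions.

\section{Lorenz-complete references}

Throughout, $\rho,\gamma$ are density matrices on $\CC^n$ and $\rho',\gamma'$ are density matrices on $\CC^m$. We call $\gamma$ and $\gamma'$ the \emph{references}. A \emph{channel} is a completely positive trace-preserving map, an \emph{effect} is an operator $0\le E\le\id$, and $H=H_+-H_-$ is the decomposition of a Hermitian operator into positive and negative parts. The Lorenz curve of $\rho$ relative to $\gamma$ is the upper boundary of the testing region
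\[
\mathcal T(\rho,\gamma)=\{(\Tr[E\gamma],\Tr[E\rho]):0\le E\le\id\},
\]
and $(\rho,\gamma)\succ(\rho',\gamma')$ means that $\mathcal T(\rho,\gamma)\supseteq\mathcal T(\rho',\gamma')$. By Theorem~2 of Ref.~\cite{BG}, this holds if and only if $\|\rho-t\gamma\|_1\ge\|\rho'-t\gamma'\|_1$ for all $t\ge0$, and also if and only if
\begin{equation}\label{eq:hilbert}
H_\alpha(\rho\|\gamma)\ge H_\alpha(\rho'\|\gamma')\quad\text{and}\quad H_\alpha(\gamma\|\rho)\ge H_\alpha(\gamma'\|\rho')\qquad\text{for all }\alpha>1,
\end{equation}
where
\[
H_\alpha(\rho\|\gamma)=\frac{\alpha}{\alpha-1}\log_2\sup_{\alpha^{-1}\id\le E\le\id}\frac{\Tr[E\rho]}{\Tr[E\gamma]}.
\]
As $\alpha\to\infty$, this divergence tends to the max-relative entropy $\Dmax(\rho\|\gamma)=\log_2\inf\{t:\rho\le t\gamma\}$.

If a positive trace-preserving map $\Phi$ satisfies
\begin{equation}\label{eq:convert}
\Phi(\rho)=\rho',\qquad\Phi(\gamma)=\gamma',
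\end{equation}
then $(\rho,\gamma)\succ(\rho',\gamma')$, because the adjoint $\Phi^*$ takes effects to effects. Our subject is the converse.

\begin{definition}
The pair of references $(\gamma,\gamma')$ is \emph{Lorenz complete} if, for all states $\rho$ and $\rho'$ with $(\rho,\gamma)\succ(\rho',\gamma')$, some channel satisfies Eq.~\eqref{eq:convert}.
\end{definition}

If $\gamma>0$, then $\rho\le t\gamma$ for some $t$, and relative majorization forces $\rho'\le t\gamma'$. In that case nothing changes if we replace $\CC^m$ by the support of $\gamma'$. If $n=1$ or $m=1$, relative majorization forces $\rho'=\gamma'$, and a constant channel shows that the references are Lorenz complete. We therefore lose nothing by assuming that
\begin{equation}\label{eq:convention}
n,m\ge2,\qquad\text{and}\qquad\gamma'>0\ \text{ whenever }\ \gamma>0.
\end{equation}

\section{Spectral imbalance}

Let $g_1\ge\dots\ge g_n$ be the eigenvalues of $\gamma$, and fix corresponding orthonormal eigenvectors $e_1,\dots,e_n$. Primed symbols refer to $\gamma'$. The numbers $g(I)=\sum_{i\in I}g_i$, for $I\subseteq\{1,\dots,n\}$, are the \emph{subset sums} of $\gamma$.

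\begin{definition}
The \emph{spectral imbalance} of $\gamma$ is
\[
\Delta(\gamma)=\min_I|2g(I)-1|=\min_{\text{\rm signs}}|\pm g_1\pm\dots\pm g_n|.
\]
\end{definition}

Thus $\gamma$ has a subset sum in the interval $(b,1-b)$ if and only if $\Delta(\gamma)<1-2b$. For a qubit, $\Delta(\gamma)=g_1-g_2$ is the length of the Bloch vector. We have $\Delta(\gamma)\le1$, with equality exactly for pure states, while $\Delta(\id/n)$ is $0$ for even $n$ and $1/n$ for odd $n$. The property that we need is that noncommuting splittings of $\gamma$ are no more balanced than splittings of its spectrum, once their overlap is taken into account.

\begin{theorem}\label{thm:delta}
Let $\gamma=A+B$ be a density matrix on $\CC^n$, with $A,B\ge0$. Then
\begin{equation}\label{eq:delta}
\Delta(\gamma)^2\le(2\Tr A-1)^2+4\Tr[AB].
\end{equation}
Equality holds if $n=2$ and $A,B$ have rank one.
\end{theorem}

\begin{proof}
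Write $A=\gamma^{1/2}E\gamma^{1/2}$ with $E$ an effect, and put $E_{ij}=\<e_i|E|e_j\>$. We use the existence theorem for determinantal probability measures~\cite{Soshnikov,Lyons}: for every $n\times n$ matrix $0\le E\le\id$ there is a random set $I\subseteq\{1,\dots,n\}$ such that $\Pr(J\subseteq I)=\det(E_{ij})_{i,j\in J}$ for all $J$. The cases $|J|=1,2$ show that $g(I)$ has mean $\sum_ig_iE_{ii}=\Tr A$ and variance
\[
\sum_ig_i^2E_{ii}-\sum_{i,j}g_ig_j|E_{ij}|^2=\Tr[\gamma E\gamma(\id-E)]=\Tr[AB].
\]
The right-hand side of Eq.~\eqref{eq:delta} is therefore the mean of $(2g(I)-1)^2$, a random variable that is never smaller than $\Delta(\gamma)^2$.

If $n=2$ and $A,B$ have rank one, put $p=\Tr A$. Then
\[
\Delta(\gamma)^2=2\Tr[\gamma^2]-1=2p^2+2(1-p)^2+4\Tr[AB]-1=(2p-1)^2+4\Tr[AB].\qedhere
\]
\end{proof}

\section{Relative majorization as the existence of a channel}

We can now state the main result.

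\begin{theorem}\label{thm:main}
Let $\gamma$ on $\CC^n$ and $\gamma'$ on $\CC^m$ be density matrices satisfying~\eqref{eq:convention}. The following are equivalent:
\begin{enumerate}[label=\roman*)]
\item $(\gamma,\gamma')$ is Lorenz complete; that is, for all states $\rho,\rho'$, the inequalities~\eqref{eq:hilbert} hold if and only if some channel satisfies Eq.~\eqref{eq:convert};
\item whenever $(\rho,\gamma)\succ(\rho',\gamma')$, some positive trace-preserving map satisfies Eq.~\eqref{eq:convert};
\item at least one of these conditions holds:
\begin{enumerate}[label=(\alph*)]
\item $\gamma$ and $\gamma'$ are both maximally mixed;
\item $\gamma$ and $\gamma'$ are both pure;
\item $n=2$ and $\Delta(\gamma)\le\Delta(\gamma')$;
\item $m=2$ and $\Delta(\gamma')\le\Delta(\gamma)$.
\end{enumerate}
\end{enumerate}
If (iii) fails, then (ii) has a counterexample in which one of the two pairs commutes.
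\end{theorem}

\begin{remark}
For $n=m=2$, one of (c) and (d) always holds, which is the Alberti--Uhlmann theorem. Case (d) includes every $\gamma$, in any dimension, whose largest eigenvalue is at least that of the qubit state $\gamma'$. As another example, for $\gamma=\id/3$ and an invertible qubit state $\gamma'$, Lorenz completeness holds exactly when the eigenvalues of $\gamma'$ lie in $[1/3,2/3]$.
\end{remark}

Clearly (i) implies (ii). In case (a) both pairs commute, so (i) follows from Blackwell's theorem: one measures in an eigenbasis of $\rho$, applies a stochastic matrix, and prepares eigenvectors of $\rho'$. Cases (b), (c), and (d) are the subject of Lemmas~\ref{lem:pure}--\ref{lem:out}. Lemmas~\ref{lem:groups}--\ref{lem:singular} then show that (ii) implies (iii).

\subsection{Pure references}

Case (b) is the case $k=1$ of the next lemma. Larger values of $k$ will be used for degenerate ground states.

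\begin{lemma}\label{lem:pure}
Let $V:\CC^k\to\CC^n$ and $V':\CC^k\to\CC^m$ be isometries. For any states $\rho$ and $\rho'$, the following are equivalent:
\begin{enumerate}[label=\roman*)]
\item some channel satisfies $\Phi(\rho)=\rho'$ and $\Phi(VYV^\dagger)=V'YV'^\dagger$ for all $k\times k$ matrices $Y$;
\item $(\rho,V\proj{\psi}V^\dagger)\succ(\rho',V'\proj{\psi}V'^\dagger)$ for all unit vectors $\psi\in\CC^k$;
\item $V^\dagger(\rho+s)^{-1}V\ge V'^\dagger(\rho'+s)^{-1}V'$ for all $s>0$.
\end{enumerate}
\end{lemma}

\begin{remark}
The main step is the construction of the operator $K$ in Eq.~\eqref{eq:K}. For $k=1$ and invertible $\rho,\rho'$, its existence is the finite-dimensional case of a theorem of Ameur in interpolation theory, which says that Hilbert couples are exact Calder\'on couples~\cite{Ameur}. The two squared norms are $\<x|x\>$ and $\<x|\rho^{-1}|x\>$. We give a direct proof that covers all $k$.
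\end{remark}

\begin{proof}
We already know that (i) implies (ii). Assume (ii), fix $\psi$ and $s>0$, and put $\phi=V\psi$, $\phi'=V'\psi$, and $t=1/\<\phi|(\rho+s)^{-1}|\phi\>$. Then $t\proj\phi-\rho\le s\id$. The left-hand side has at most one positive eigenvalue, so $\Tr(t\proj\phi-\rho)_+\le s$. The inclusion of testing regions gives $\Tr(t\proj{\phi'}-\rho')_+\le s$. Hence $t\proj{\phi'}\le\rho'+s$, that is, $t\<\phi'|(\rho'+s)^{-1}|\phi'\>\le1$. This proves (iii).

Now assume (iii), and write it as $R(s)\ge R'(s)>0$. Given $s>0$ and $y\in\CC^m$, the vector
\[
x=(\rho+s)^{-1}VR(s)^{-1}V'^\dagger y
\]
satisfies
\begin{equation}\label{eq:lift}
V^\dagger x=V'^\dagger y,\qquad\<x|(\rho+s)|x\>\le\<y|(\rho'+s)|y\>.
\end{equation}
Indeed, $\<x|(\rho+s)|x\>=\<y|V'R(s)^{-1}V'^\dagger|y\>$, and
\[
V'R(s)^{-1}V'^\dagger\le V'R'(s)^{-1}V'^\dagger\le\rho'+s,
\]
where the last step holds because $(\rho'+s)^{-1/2}V'R'(s)^{-1}V'^\dagger(\rho'+s)^{-1/2}$ is a projection.

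We claim that some $K:\CC^n\to\CC^m$ satisfies
\begin{equation}\label{eq:K}
KV=V',\qquad KK^\dagger\le\id,\qquad K\rho K^\dagger\le\rho'.
\end{equation}
Let $\mathcal C$ be the set of pairs $(A,B)$ such that $A\ge KK^\dagger$ and $B\ge K\rho K^\dagger$ for some $K$ with $KV=V'$. It is nonempty. It is convex, because $KK^\dagger$ and $K\rho K^\dagger$ are operator convex in $K$. It is closed, because a bound on $A$ is a bound on $K$. If $(\id,\rho')\notin\mathcal C$, there are Hermitian $P,Q$ with
\begin{equation}\label{eq:sep}
\inf_{(A,B)\in\mathcal C}\big(\Tr[PA]+\Tr[QB]\big)>\Tr P+\Tr[Q\rho'].
\end{equation}
Since $\mathcal C$ is stable under the addition of positive operators, $P,Q\ge0$. Adding a small positive multiple of $\id$ to both does not decrease the infimum, so we may assume $P,Q>0$.

Let $f_1,\dots,f_m$ be an orthonormal eigenbasis of $Q^{-1/2}PQ^{-1/2}$, with eigenvalues $s_j>0$. The vectors $y_j=Q^{1/2}f_j$ form a basis of $\CC^m$, and
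\[
Q=\sum_j\proj{y_j},\qquad P=\sum_js_j\proj{y_j}.
\]
Choose $x_j$ as in Eq.~\eqref{eq:lift} for the data $(s_j,y_j)$, and define $K$ by $K^\dagger y_j=x_j$. Then $V^\dagger K^\dagger=V'^\dagger$, and
\[
\Tr[PKK^\dagger]+\Tr[QK\rho K^\dagger]=\sum_j\<x_j|(\rho+s_j)|x_j\>\le\sum_j\<y_j|(\rho'+s_j)|y_j\>=\Tr P+\Tr[Q\rho'].
\]
This contradicts Eq.~\eqref{eq:sep}, and the claim follows.

By Eq.~\eqref{eq:K}, there is a state $\tau$ with $\rho'-K\rho K^\dagger=(1-\Tr[K\rho K^\dagger])\tau$, and
\[
\Phi(Z)=KZK^\dagger+\Tr[(\id-K^\dagger K)Z]\,\tau
\]
is a channel taking $\rho$ to $\rho'$. Since $V^\dagger(\id-K^\dagger K)V=0$, it takes $VYV^\dagger$ to $V'YV'^\dagger$.
\end{proof}

\subsection{A qubit on one side}

If $\gamma$ is singular in case (c), then $\Delta(\gamma)=\Delta(\gamma')=1$ and we are in case (b). If it is invertible, only the limit $\alpha\to\infty$ of Eq.~\eqref{eq:hilbert} is needed.

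\begin{lemma}\label{lem:in}
Let $n=2$, $\gamma>0$, and $\Delta(\gamma)\le\Delta(\gamma')$. Some channel satisfies Eq.~\eqref{eq:convert} whenever
\begin{equation}\label{eq:dmax}
\Dmax(\rho\|\gamma)\ge\Dmax(\rho'\|\gamma')\quad\text{and}\quad\Dmax(\gamma\|\rho)\ge\Dmax(\gamma'\|\rho').
\end{equation}
\end{lemma}

\begin{proof}
Let $r_-\le r_+$ be the eigenvalues of $\gamma^{-1/2}\rho\gamma^{-1/2}$. Equation~\eqref{eq:dmax} says that $r_-\gamma'\le\rho'\le r_+\gamma'$. If $r_-=r_+$, then $\rho'=\gamma'$ and a constant channel works. Otherwise put
\[
A=\frac{\rho-r_-\gamma}{r_+-r_-},\quad B=\gamma-A,\qquad A'=\frac{\rho'-r_-\gamma'}{r_+-r_-},\quad B'=\gamma'-A'.
\]
These operators are positive, $A$ and $B$ have rank one, and $\Tr A=\Tr A'=p\in(0,1)$. Theorem~\ref{thm:delta} gives
\[
(2p-1)^2+4\Tr[AB]=\Delta(\gamma)^2\le\Delta(\gamma')^2\le(2p-1)^2+4\Tr[A'B'].
\]
Write $A=p\proj{\psi_1}$, $B=(1-p)\proj{\psi_2}$, $A'=p\sigma_1$, and $B'=(1-p)\sigma_2$. Then
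\[
|\<\psi_1|\psi_2\>|^2\le\Tr[\sigma_1\sigma_2]\le\|\sqrt{\sigma_1}\sqrt{\sigma_2}\|_1^2 .
\]
We finish with the usual construction for pure inputs. By Uhlmann's theorem~\cite{Uhlmann}, $\sigma_1$ and $\sigma_2$ have purifications with overlap $\|\sqrt{\sigma_1}\sqrt{\sigma_2}\|_1$. Appending suitable ancillary unit vectors gives purifications with $\<\Psi_1|\Psi_2\>=\<\psi_1|\psi_2\>$. The isometry $\psi_i\mapsto\Psi_i$, followed by a partial trace, takes $A$ to $A'$ and $B$ to $B'$. It therefore satisfies Eq.~\eqref{eq:convert}.
\end{proof}

\begin{lemma}\label{lem:out}
If $m=2$ and $\Delta(\gamma')\le\Delta(\gamma)$, then $(\gamma,\gamma')$ is Lorenz complete.
\end{lemma}

\begin{proof}
Let $(\rho,\gamma)\succ(\rho',\gamma')$. As $\Phi$ ranges over the channels with $\Phi(\gamma)=\gamma'$, the states $\Phi(\rho)$ form a nonempty compact convex subset of the Bloch ball. Suppose that it does not contain $\rho'$. By separation, there is an orthonormal basis $|0\>,|1\>$ such that
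\begin{equation}\label{eq:bloch}
\<0|\Phi(\rho)|0\><\<0|\rho'|0\>
\end{equation}
for all these channels. Put $p=\<0|\gamma'|0\>$ and $z=\<0|\gamma'|1\>$. The inclusion of testing regions provides an effect $E$ with $\Tr[E\gamma]=p$ and $\Tr[E\rho]=\<0|\rho'|0\>$. Let $Z=E^{1/2}\gamma(\id-E)^{1/2}$. Theorem~\ref{thm:delta}, applied to $A=\gamma^{1/2}E\gamma^{1/2}$, gives
\[
(2p-1)^2+4|z|^2=\Delta(\gamma')^2\le\Delta(\gamma)^2\le(2p-1)^2+4\|Z\|_2^2,
\]
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Hence $W=\bar zZ/\|Z\|_2^2$ is a contraction with $\Tr[ZW^\dagger]=z$. (If $Z=0$, then $z=0$ and we take $W=0$.) Define $V_0,V_1:\CC^n\to\CC^n\oplus\CC^n$ and a map $\Phi$ by
\[
V_0=\begin{pmatrix}E^{1/2}\\0\end{pmatrix},\qquad
V_1=\begin{pmatrix}W\\(\id-W^\dagger W)^{1/2}\end{pmatrix}(\id-E)^{1/2},\qquad
\Phi(Y)=\sum_{i,j=0}^1\Tr[V_iYV_j^\dagger]\,|i\>\<j|.
\]
Since $V_0^\dagger V_0=E$ and $V_1^\dagger V_1=\id-E$, the operator $\sum_i|i\>\otimes V_i$ is an isometry, and $\Phi$ is a channel. The matrix $\Phi(\gamma)$ has diagonal $(p,1-p)$ and off-diagonal entry $\Tr[ZW^\dagger]=z$, so $\Phi(\gamma)=\gamma'$. But $\<0|\Phi(\rho)|0\>=\Tr[E\rho]=\<0|\rho'|0\>$, contrary to Eq.~\eqref{eq:bloch}.
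\end{proof}

We have now shown that (iii) implies (i) in Theorem~\ref{thm:main}.

\subsection{Counterexamples for all other references}

It is convenient to drop normalization. For Hermitian $X$ on $\CC^n$ and $X'$ on $\CC^m$, put
\[
h(t)=\Tr(X-t\gamma)_+=\max_{0\le E\le\id}\Tr[E(X-t\gamma)],\qquad\tilde h(t)=\Tr(X'-t\gamma')_+ .
\]
Both functions are convex and nonincreasing. We call $(X,X')$ an \emph{obstruction} if:
\begin{enumerate}[label=(O\arabic*)]
\item $\Tr X=\Tr X'$, and both $X+\kappa\gamma$ and $X'+\kappa\gamma'$ are positive for large $\kappa$;
\item $h(t)\ge\tilde h(t)$ for all real $t$;
\item no positive trace-preserving map takes $(X,\gamma)$ to $(X',\gamma')$.
\end{enumerate}
For large $\kappa$, the states $\rho=(X+\kappa\gamma)/(\Tr X+\kappa)$ and $\rho'=(X'+\kappa\gamma')/(\Tr X+\kappa)$ then violate point (ii) of Theorem~\ref{thm:main}, because $\|H\|_1=2\Tr H_+-\Tr H$. In each construction below, $X$ commutes with $\gamma$ or $X'$ commutes with $\gamma'$.

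We shall repeatedly use the following fact about operators $A,B\ge0$:
\begin{equation}\label{eq:jordan}
\Tr(A-B)_+\le\Tr A,\quad\text{and equality implies}\quad AB=0,\ \ A=(A-B)_+,\ \ B=(A-B)_-.
\end{equation}
Indeed, if $P$ is the support projection of $(A-B)_+$, the difference of the two sides is $\Tr[(\id-P)A]+\Tr[PB]$.

The first lemma divides a spectrum into three groups of suitable weights.

\begin{lemma}\label{lem:groups}
Let $\eta_1\ge\dots\ge\eta_k\ge0$ be a nonuniform probability vector, and put $s_j=\eta_1+\dots+\eta_j$. Let $\omega$ be a probability vector with at least three entries, all positive, and with a subset sum in $(\eta_k,1-\eta_k)$. Then the entries of $\omega$ can be divided into three nonempty groups whose sums $w_1,w_2,w_3$ satisfy either
\begin{enumerate}[label=(\Alph*)]
\item $\eta_k<w_1<\eta_1$, or
\item $\eta_1\le w_1<s_j\le w_1+w_2$ for some $j$ with $2\le j\le k-1$.
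\end{enumerate}
\end{lemma}

\begin{proof}
Replacing the given subset by its complement if necessary, we may assume that at least two entries lie outside it. Call its sum $w_1$, and divide the other entries into two groups with sums $w_2\ge w_3>0$. If $w_1$ or $w_3$ lies in $(\eta_k,\eta_1)$, then (A) holds, after relabeling in the second case.

Otherwise $\eta_1\le w_1<s_{k-1}$, and either $w_3\le\eta_k$ or $w_3\ge\eta_1$. The least $j$ with $s_j>w_1$ satisfies $2\le j\le k-1$. If $w_3\le\eta_k$, then $s_j\le1-\eta_k\le w_1+w_2$. If $w_3\ge\eta_1$, then $s_j\le s_{j-1}+\eta_1\le w_1+w_2$. In both cases (B) holds.
\end{proof}

The next obstruction comes from a polygon inscribed in the Lorenz curve of a noncommuting pair. The mechanism, namely that optimal tests at different points need not be nested, goes back to Jen\v{c}ov\'a's comparison of quantum binary experiments~\cite{Jencova}. Here it has to be realized with both references prescribed.

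\begin{lemma}\label{lem:inscribed}
Suppose that $\gamma$ is not maximally mixed, $\gamma'>0$, $m\ge3$, and $\Delta(\gamma')<1-2g_n$. Then there is an obstruction.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:groups} with $\eta$ the spectrum of $\gamma$ and $\omega$ that of $\gamma'$. Let $\Pi_1,\Pi_2,\Pi_3$ project onto the three groups of eigenvectors of $\gamma'$, and put $x_1=w_1$ and $x_2=w_1+w_2$. In case (A), take $j=1$ and $q=w_1$. In case (B), take the given $j$ and let $q$ be slightly smaller than $g_1$. Then, with $r=\sum_{1<i\le j}g_i$,
\begin{equation}\label{eq:position}
g_n<q<g_1,\qquad q\le x_1\le q+r<x_2<1.
\end{equation}
Let $v=\cos\theta\,e_1+\sin\theta\,e_n$ and $u=-\sin\theta\,e_1+\cos\theta\,e_n$, where $\theta\in(0,\pi/2)$ is fixed by $\<v|\gamma|v\>=q$. Note that $\<u|\gamma|v\>\ne0$ and $0<\<u|\gamma|u\><1$. Choose $c>\cot^2\theta$ and set
\[
X=c\proj v-\proj u-\sum_{j<i<n}g_i\proj{e_i}.
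\]
Since $\<e_n|X|e_n\>>0$, we have $X+\kappa\gamma\ge0$ for large $\kappa$, even if $g_n=0$.

The function $L(x)=\max\{\Tr[EX]:0\le E\le\id,\ \Tr[E\gamma]=x\}$ is concave on $[0,1]$, with $L(0)\ge0$ and $L(1)\ge\Tr X$. Hence the broken line through
\[
(0,0),\quad(x_1,L(x_1)),\quad(x_2,L(x_2)),\quad(1,\Tr X)
\]
has slopes $\lambda_1\ge\lambda_2\ge\lambda_3$. Put $X'=\sum_{i=1}^3\lambda_i\gamma'\Pi_i$, so that (O1) holds. The value $\tilde h(t)=\sum_iw_i(\lambda_i-t)_+$ is the maximum of $y-tx$ over the four vertices $(x,y)$. Each vertex has the form $(\Tr[E\gamma],\Tr[EX])$, which gives (O2).

Suppose that a positive trace-preserving $\Phi$ takes $(X,\gamma)$ to $(X',\gamma')$. The effects $E_1=\Phi^*(\Pi_1)$ and $E_2=\Phi^*(\Pi_1+\Pi_2)$ satisfy
\[
E_1\le E_2,\qquad\Tr[E_i\gamma]=x_i,\qquad\Tr[E_iX]=L(x_i).
\]
By Eq.~\eqref{eq:position}, an effect of the form $\proj v+\mu\sum_{1<i\le j}\proj{e_i}$ shows that $L(x_1)=\Tr X_+=c$. This forces $E_1v=v$, and hence $E_2v=v$.

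Let $t$ be the slope of a supporting line of $L$ at the interior point $x_2$. Then $E_2$ maximizes $\Tr[EH]$ over all effects, where $H=X-t\gamma$. So $E_2$ is the identity on the positive eigenspaces of $H$ and vanishes on the negative ones. In particular it commutes with $H$, and $\<y|H|y\>\ge0$ whenever $E_2y=y$.

If $t=0$, then $E_2$ annihilates $u$ and every $e_i$ with $j<i<n$ and $g_i>0$. This gives $x_2\le q+r$, contrary to Eq.~\eqref{eq:position}. If $t\ne0$, then $E_2$ fixes both $v$ and
\[
Hv=(c-tq)v-t\<u|\gamma|v\>u,
\]
so it fixes $u$. Thus $0\le\<u|H|u\>=-1-t\<u|\gamma|u\>$, and so $t<-1$. Every $e_i$ with $1<i<n$ and $g_i>0$ is then an eigenvector of $H$ with positive eigenvalue. Hence $E_2$ fixes the whole support of $\gamma$, and $x_2=1$. This again contradicts Eq.~\eqref{eq:position}, and (O3) follows.
\end{proof}

In the next two lemmas it is the initial pair that commutes.

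\begin{lemma}\label{lem:end}
Suppose that $\gamma'>0$ and that $g'_m<g(I)<g'_1$ for some $I$ with $|I|\le n-2$. Then there is an obstruction.
\end{lemma}

\begin{proof}
Put $w=g(I)$ and $\Pi=\sum_{i\in I}\proj{e_i}$. Some $k\notin I$ has $g_k\le(1-w)/2$. Let
\[
X=\frac12\gamma(\id-\Pi)+\frac{1-w}2\proj{e_k}.
\]
Then $X\ge0$ and $\Tr X=1-w$. The effect $\id-\Pi$ shows that $h(t)\ge(1-w)(1-t)$, and the effect $\proj{e_k}$ shows that $h(t)\ge\frac{1-w}2(\frac32-t)$ for $t\ge\frac12$. By convexity of $\tilde h$ on $[0,\frac12]$ and on $[\frac12,\frac32]$, conditions (O1) and (O2) hold for any $X'$ with
\begin{equation}\label{eq:enough}
0\le X'\le\tfrac32\gamma',\qquad\Tr X'=1-w,\qquad\tilde h(\tfrac12)\le\tfrac12(1-w).
\end{equation}
For a unit vector $f\in\CC^m$ define
\[
B_f=\gamma'^{1/2}\proj f\gamma'^{1/2},\qquad A_f=\gamma'-B_f,\qquad X'_f=\frac{1-w}{\Tr A_f}A_f.
\]
Choose a unit vector $f_0$ in the span of $e'_1$ and $e'_m$ with $\<f_0|\gamma'|f_0\>=w$. It is not an eigenvector of $\gamma'$, so
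\[
\Tr[A_{f_0}B_{f_0}]=\<f_0|\gamma'^2|f_0\>-w^2>0.
\]
We have $X'_{f_0}=A_{f_0}\le\gamma'$, and for this operator Eq.~\eqref{eq:jordan} gives $\tilde h(\frac12)=\frac12\Tr(A_{f_0}-B_{f_0})_+<\frac12(1-w)$. By continuity, $X'_f$ satisfies Eq.~\eqref{eq:enough} for all $f$ near $f_0$. Fix such an $f$ with $\<f|\gamma'|f\>>w$, and let $X'=X'_f$.

Suppose that a positive trace-preserving $\Phi$ takes $(X,\gamma)$ to $(X',\gamma')$. The operator $T=\Phi(\gamma\Pi)$ is positive with trace $w$, so $T^2\le wT$. Moreover $0\le\gamma'-T\le2X'$. The vector $y=\gamma'^{-1/2}f$ is annihilated by $X'$, and therefore $Ty=\gamma'y$. We obtain
\[
\<f|\gamma'|f\>=\<y|T^2|y\>\le w\<y|T|y\>=w,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:middle}
Suppose that $\gamma,\gamma'>0$, $n\ge3$, $\gamma'$ is not maximally mixed, and $\Delta(\gamma)<1-2g'_m$. Then there is an obstruction.
\end{lemma}

\begin{proof}
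Apply Lemma~\ref{lem:groups} with $\eta$ the spectrum of $\gamma'$ and $\omega$ that of $\gamma$. Case (A) is covered by Lemma~\ref{lem:end}, so assume (B). Let $\Pi_1,\Pi_2,\Pi_3$ project onto the three groups of eigenvectors of $\gamma$, and put $r=\sum_{1<i\le j}g'_i>0$. Define
\[
v=\cos\theta\,e'_1+\sin\theta\,e'_m,\qquad u=-\sin\theta\,e'_1+\cos\theta\,e'_m,\qquad q=\frac1{\<v|\gamma'^{-1}|v\>}.
\]
As $\theta\to0$, $q$ tends to $g'_1$ from below. We can thus fix a small $\theta>0$ with $q\le w_1\le q+r$. By (B) we also have $w_3\le1-s_j=\sum_{i>j}g'_i$. The operators
\[
T_1=q\proj v+\frac{w_1-q}r\sum_{1<i\le j}g'_i\proj{e'_i},\qquad
T_3=\frac{w_3}{1-s_j}\Big(g'_m\proj u+\sum_{j<i<m}g'_i\proj{e'_i}\Big)
\]
therefore satisfy $0\le T_i\le\gamma'$, $\Tr T_i=w_i$, and $T_1T_3=0$. Set
\[
X=\gamma\Pi_1-\gamma\Pi_3,\qquad X'=T_1-T_3.
\]
The traces agree, $-\gamma\le X\le\gamma$, and $-\gamma'\le X'\le\gamma'$. This gives (O1), and shows that $h(t)=\tilde h(t)$ for $|t|\ge1$. Also $h(0)=\tilde h(0)=w_1$. Since $h$ is affine on $[-1,0]$ and on $[0,1]$, convexity of $\tilde h$ gives (O2).

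If a positive trace-preserving $\Phi$ took $(X,\gamma)$ to $(X',\gamma')$, Eq.~\eqref{eq:jordan} would force $\Phi(\gamma\Pi_i)=T_i$ for $i=1,3$, and hence $T_1+T_3\le\gamma'$. This inequality fails on the vector $y=\gamma'^{-1}v$. Indeed, $\<y|T_1|y\>=1/q=\<y|\gamma'|y\>$, while $\<y|T_3|y\>>0$ because $\<u|\gamma'^{-1}|v\>\ne0$.
\end{proof}

\begin{lemma}\label{lem:singular}
Suppose that $\gamma$ and $\gamma'$ are both singular and are not both pure. Then there is an obstruction.
\end{lemma}

\begin{proof}
Here $g_n=g'_m=0$. Assume first that $\gamma$ is not pure, so that $w=g_1\in(0,1)$. Let $U$ be the rotation by an angle $\theta$ in the plane of $e'_1$ and $e'_m$, and set
\[
X=\proj{e_n}-w\proj{e_1},\qquad X'=U\big(\proj{e'_m}-w\gamma'\big)U^\dagger.
\]
The operator $X'+\gamma'$ is supported on $\operatorname{supp}\gamma'\oplus\CC e'_m$, and it is positive definite there for $\theta=0$. Fix a small $\theta>0$ for which it is still positive. Then (O1) holds, $h(t)=\tilde h(t)$ for $t\le-1$, and $h(0)=\tilde h(0)=1$. Since $h$ is affine on $[-1,0]$ and constant on $[0,\infty)$, (O2) follows. By Eq.~\eqref{eq:jordan}, a map violating (O3) would satisfy $wU\gamma'U^\dagger=\Phi(w\proj{e_1})\le\gamma'$. This inequality fails on $e'_m$.

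Assume next that $\gamma=\proj{e_1}$, and now let $w=g'_1\in(0,1)$. Put $v=\sqrt w\,e_1+\sqrt{1-w}\,e_2$ and $u=-\sqrt{1-w}\,e_1+\sqrt w\,e_2$. Choose $c$ so large that $\ell=c(1-w)-w>0$, and set
\[
X=c\proj v-\proj u,\qquad X'=\ell\proj{e'_m}+(c-\ell)\proj{e'_1}-\frac1{1-w}\sum_{1<i<m}g'_i\proj{e'_i}.
\]
Both traces equal $c-1$, and $\<e_2|X|e_2\>=\ell>0$, so (O1) holds. Since $c>\ell$, the value $\tilde h(t)$ is the maximum of $y-tx$ over the three points $(x,y)=(0,\ell)$, $(w,c)$, $(1,c-1)$. These are the points $(\Tr[E\gamma],\Tr[EX])$ for $E=\proj{e_2}$, $\proj v$, $\id$, which gives (O2).

A map violating (O3) would give effects $E_0=\Phi^*(\proj{e'_m})$ and $E_1=\Phi^*(\proj{e'_m}+\proj{e'_1})$ with
\[
E_0\le E_1,\qquad\Tr[E_0\gamma]=0,\qquad\Tr[E_1X]=c,\qquad\Tr[E_0X]=\ell.
\]
The second relation gives $E_0e_1=0$. The third gives $E_1u=0$, and hence $E_0u=0$. Since $e_1$ and $u$ span the support of $X$, we get $\Tr[E_0X]=0$, a contradiction.
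\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
Suppose that none of (a)--(d) holds. We show that one of the preceding lemmas applies. If $\gamma'$ is singular, then so is $\gamma$ by~\eqref{eq:convention}, and Lemma~\ref{lem:singular} applies. From now on let $\gamma'>0$.

Let $m=2$. Since (d) fails, $\Delta(\gamma)<\Delta(\gamma')$, and since (c) fails, $n\ge3$. Thus $g'_2<g(I)<g'_1$ for some $I$, and the same is true of the complement of $I$. One of the two sets has at most $n-2$ elements, so Lemma~\ref{lem:end} applies.

Let $m\ge3$. If $g_n=0$, Lemma~\ref{lem:inscribed} applies because $\Delta(\gamma')<1$. If $n=2$, it applies because the failure of (c) means that $0\le\Delta(\gamma')<\Delta(\gamma)=1-2g_2$. We are left with $n\ge3$ and $\gamma>0$.

If $\gamma$ is maximally mixed, then $\gamma'$ is not, so $g'_m<1/3$ and $\Delta(\gamma)\le1/3<1-2g'_m$. Lemma~\ref{lem:middle} applies.

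If $\gamma$ is not maximally mixed, then $g_n<1/3$, and Lemma~\ref{lem:inscribed} applies unless $\gamma'$ has no subset sum in $(g_n,1-g_n)$. In that case $g'_1\ge1-g_n$. Otherwise all the $g'_i$ would be at most $g_n$, and their partial sums could not jump over an interval of length $1-2g_n>g_n$. It follows that $\gamma'$ is not maximally mixed and that $2g'_m\le1-g'_1\le g_n$. So the subset sum $g_n$ of $\gamma$ lies in $(g'_m,1-g'_m)$, and Lemma~\ref{lem:middle} applies.
\end{proof}

\section{Applications}

\subsection{Gibbs-preserving operations in any dimension}

In the resource theory of athermality with Gibbs-preserving operations, both references are the Gibbs state of the system. Condition~\eqref{eq:convention} is then automatic in dimension at least two, and Theorem~\ref{thm:main} and Lemma~\ref{lem:pure} give the following.

\begin{theorem}\label{thm:gibbs}
For a density matrix $\gamma$ on $\CC^d$, with $d\ge2$, the following are equivalent:
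\begin{enumerate}[label=\roman*)]
\item for all states $\rho,\rho'$, a $\gamma$-preserving channel takes $\rho$ to $\rho'$ if and only if $(\rho,\gamma)\succ(\rho',\gamma)$;
\item $d=2$, or $\gamma$ is maximally mixed, or $\gamma$ is pure.
\end{enumerate}
For $\gamma=\proj0$, such a channel exists if and only if
\begin{equation}\label{eq:zeroT}
\<0|(\rho+s)^{-1}|0\>\ge\<0|(\rho'+s)^{-1}|0\>\qquad\text{for all }s>0.
\end{equation}
\end{theorem}

Consider a system of dimension at least three whose Hamiltonian is not a multiple of the identity. Lorenz curves decide all Gibbs-preserving transitions at infinite temperature, and they fail to do so at every finite nonzero temperature. At zero temperature they do so exactly when the ground state is nondegenerate.

After denominators are cleared, Eq.~\eqref{eq:zeroT} says that one polynomial of degree at most $2d-2$ is nonnegative on the half-line. The two monotones of Ref.~\cite{NG} describe its two ends. The expansion at $s\to\infty$ gives the ground state population, and $1/\<0|(\rho+s)^{-1}|0\>$ tends to the Schur complement of the excited block of $\rho$ as $s\to0$. These two quantities do not suffice for $d=3$. For instance, let $\rho$ have eigenvalues $0,\frac12,\frac12$, with $|0\>$ having weight $\frac1{10}$ on its kernel, and let $\rho'$ be pure with $\<0|\rho'|0\>=\frac12$. Both Schur complements vanish and the ground state population increases, yet Eq.~\eqref{eq:zeroT} fails for small $s$.

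For a degenerate ground space, Lemma~\ref{lem:pure} gives a substitute. A channel that fixes \emph{every} ground state and takes $\rho$ to $\rho'$ exists if and only if $(\rho,\proj\psi)\succ(\rho',\proj\psi)$ for every pure ground state $\psi$. In particular, if the transition can be made while preserving any one chosen pure ground state, then it can be made while preserving all of them.

\subsection{When two max-relative entropies suffice}

Theorem~3 of Ref.~\cite{BG} shows that the two inequalities~\eqref{eq:dmax} decide convertibility when $\gamma=\gamma'$ is an invertible qubit state. We can now find all invertible references with this property.

\begin{theorem}\label{thm:dmax}
Let $\gamma,\gamma'>0$ and $n,m\ge2$. The following are equivalent:
\begin{enumerate}[label=\roman*)]
\item for all states $\rho,\rho'$, some channel satisfies Eq.~\eqref{eq:convert} if and only if Eq.~\eqref{eq:dmax} holds;
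\item either $n=2$ and $\Delta(\gamma)\le\Delta(\gamma')$, or $n=m=3$ and both references are maximally mixed.
\end{enumerate}
\end{theorem}

\begin{proof}
Equation~\eqref{eq:dmax} is always necessary. In the first case of (ii) it is sufficient by Lemma~\ref{lem:in}. In the second case it compares the largest and the smallest eigenvalues of $\rho$ and $\rho'$, which in dimension three is majorization.

Conversely, assume (i), and suppose that (ii) fails. Relative majorization implies Eq.~\eqref{eq:dmax}, so the references are Lorenz complete. By Theorem~\ref{thm:main}, either $m=2$, or both references are maximally mixed and $n\ge3$. We shall choose effects $E$ and $E'$, each having both $0$ and $1$ as eigenvalues, with $\Tr[E\gamma]=\Tr[E'\gamma']=p$. Put $A=\gamma^{1/2}E\gamma^{1/2}$ and $B=\gamma-A$, and define $A',B'$ likewise. The states
\[
\rho=\frac{A+\gamma}{p+1},\qquad\rho'=\frac{A'+\gamma'}{p+1}
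\]
satisfy Eq.~\eqref{eq:dmax} with equalities. By (i), some channel $\Phi$ takes $(A,B)$ to $(A',B')$.

If $n=2$, then $m=2$ and $\Delta(\gamma')<\Delta(\gamma)$, so $g_2<g'_1<g_1$. Take $E'=\proj{e'_1}$, and let $E$ be a rank-one projection with $\Tr[E\gamma]=g'_1$. Then $A'B'=0$, whereas $AB\ne0$ because $E$ does not commute with $\gamma$. Equation~\eqref{eq:jordan} gives $\Tr(A-B)_+<p=\Tr(A'-B')_+$, so $\Phi$ cannot exist.

If $n\ge3$, there is a projection $E'$ with $g_n<p<1-g_{n-1}$. For $m=2$, take $p=1/2$. For maximally mixed references, take $p=\lfloor m/2\rfloor/m$, which works because $(n,m)\ne(3,3)$. Let
\[
E=\proj{e_n}+\mu\sum_{i\le n-2}\proj{e_i},
\]
with $\mu\in(0,1)$ fixed by $\Tr[E\gamma]=p$. We now argue as in Matsumoto's example~\cite{Matsumoto}. The vector $e_1$ lies in the supports of both $A$ and $B$, so the state $\Phi(\proj{e_1})$ is supported in the intersection of the supports of $A'$ and $B'$. This intersection is zero, since $E'$ is a projection and $\gamma'$ is invertible. Again $\Phi$ cannot exist.
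\end{proof}

\section{Discussion}

We have determined the finite-dimensional references for which relative Lorenz curves, or equivalently Hilbert $\alpha$-divergences, decide the existence of a channel for all states. The answer is the same for positive and for completely positive maps. For invertible references it is also symmetric under exchange of the initial and the final reference, although convertibility itself has a direction.

The classification concerns fixed references and arbitrary $\rho,\rho'$. For references outside the list it does not say which individual pairs are convertible, and we give no simple complete set of monotones there. Another question that we leave open is how accurately the zero-temperature criterion~\eqref{eq:zeroT} describes approximate transitions at small positive temperature.

\end{document}
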